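# Exact Likelihoods for Distribution-on-Distribution Regression: Existence on an Interval and an Obstruction in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian treatments of distribution-on-distribution regression replace the likelihood by a loss, because the law of the random transport maps acting as noise is hard to specify. We ask when this noise can instead be removed exactly. On a compact interval with centred nondecreasing noise, it always can. Evaluating each response distribution function at an independent uniform point leaves an interval-censored sample whose distribution function is the regression map. This gives an ordinary posterior with no learning rate. When the noise is otherwise unrestricted, the reduction preserves the minimax risk for every loss, design and sample size. For fully observed measures and any given design, we then find the exact limit, finite or not, of $n$ times the minimax squared error. Wasserstein least squares can miss this limit by an arbitrarily large factor. In dimension two or more we prove an obstruction. If a continuous statistic has a noise-free law for all absolutely continuous covariates, that law depends on the regression map only through the mean vectors of the transported covariates. This holds at every sample size, even for smooth and arbitrarily small noise.

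## 1 INTRODUCTION

Wasserstein geometry has become a standard language for regression with distribution-valued data [Petersen and Müller, 2019, Chen et al., 2023]. In the model of Ghodrati and Panaretos [2022a], the covariate is pushed forward through an unknown monotone map $T_0$, and then through a random monotone map whose mean is the identity. They showed that Wasserstein least squares estimates $T_0$ at rate $n^{-1/3}$. Ghodrati and Panaretos [2022b] matched this rate from below, using point masses as covariates and Gaussian shifts as noise. A multivariate model was studied by Ghodrati and Panaretos [2023].

Ng [2024] brought Bayesian inference to this problem. A likelihood seems to require a full description of the random maps, so that paper uses a Gibbs posterior [Bissiri et al., 2016] built on the Wasserstein loss. It proves contraction at rate $(\log n/n)^{1/2}$ when $T_0$ is a Bernstein polynomial of fixed order, and obtains coverage by tuning a learning rate. General maps and higher dimensions are left open. Nguyen et al. [2025, 2026] also adopt generalized Bayes for multivariate distributions, for want of a tractable sampling model.

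These works start from the premise that no likelihood is available unless the noise is modelled. We examine that premise by asking which statistics have a law that depends on $T_0$ but not on the noise. The answer changes with the dimension.

On an interval, one random number per response gives an exact likelihood for $T_0$. When the noise is unrestricted, every other noise-free statistic can be simulated from it, and nothing is lost in the minimax sense (Theorem 1). We use this to find the exact asymptotic minimax constant under every design, and hence a necessary and sufficient condition for the rate $n^{-1/2}$ (Theorem 2). For atomless covariates with full support, a Dirichlet process posterior is available in closed form and contracts in the supremum norm at rate $n^{-1/2}$ around any monotone map (Corollary 2).

In dimension two or more, a continuous statistic that is noise-free for all absolutely continuous covariates can see only mean vectors (Theorem 3). Moreover, the only continuous functionals of a Wasserstein barycenter that can be estimated without bias are polynomials in its mean (Theorem 4).

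Section 2 reviews the background and related work. Section 3 develops the likelihood, the minimax theory and the posterior on an interval. Section 4 treats uniqueness and higher dimensions, and Section 5 discusses limitations. Proofs are in the supplementary material.

## 2 BACKGROUND

### 2.1 WASSERSTEIN SPACE AND MONOTONE MAPS

Let $\mathcal W_2(\Omega)$ be the set of probability measures on $\Omega=[0,1]^d$, with the 2-Wasserstein distance $d_{\mathcal W}$. Its topology is that of weak convergence. We write $T\#\mu$ for the pushforward of $\mu$ by $T$. Until Section 4 we take $d=1$.

Let $\mathcal T$ be the set of nondecreasing right-continuous maps $T:[0,1]\to[0,1]$ with $T(1)=1$. For $S,T\in\mathcal T$,
$$d_{\mathcal W}^2(S\#\mu,T\#\mu)=\int (S-T)^2\,d\mu .$$
Each $T\in\mathcal T$ is also the distribution function of a probability measure on $[0,1]$. We denote this measure by the same letter, so that $T(x)=T([0,x])$. The Dirac measure $\delta_t$ corresponds to the step map $H_t(x)=1\{x\ge t\}$.

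### 2.2 NOISE-FREE STATISTICS

Statistics may be randomized: a statistic is a Markov kernel from the data to a Polish space. It is *noise-free* over a class of noise laws if, for each regression map, its conditional law given the covariates is the same throughout the class. The law of such a statistic is an exact likelihood for the regression map, to which Bayes' rule applies directly.

### 2.3 INTERVAL CENSORING

A measure $\mu$ partitions $[0,1]$ into the level sets of $t\mapsto\mu[0,t)$, which we call its *cells*. Let $C_\mu(t)$ be the cell containing $t$. Every cell is an interval, and a cell with more than one point is a *gap*. Observing $C_\mu(\tau)$ in place of $\tau$ is a form of interval censoring [Groeneboom and Wellner, 1992]. If $\mu$ has full support, there are no gaps and $\tau$ is observed exactly. If $\mu=\delta_x$, we learn only whether $\tau\le x$.

### 2.4 OTHER RELATED WORKS

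That Bernoulli variables are least favourable for a bounded scalar mean goes back to Hodges and Lehmann [1950]. Schlag [2008] randomizes bounded variables to binary ones to build exact tests. Reading quantile functions as distribution functions underlies the entropic measure of von Renesse and Sturm [2009]. Peng et al. [2026] represent a one-dimensional barycenter through the laws of the values of the random distribution function. For a single covariate, this is essentially the identity behind Theorem 1(a). Bourarach et al. [2026] obtain minimax rates for barycenters from samples. Related censoring models appear in Huang [1999] and Wellner and Zhang [2000].

The proof of Theorem 2 combines information bounds [van der Vaart, 1991] with minimax duality for affine estimators, in the spirit of Juditsky and Nemirovski [2009]. The proofs of Theorems 3 and 4 start from the classical fact that expectations are polynomial along mixtures [Halmos, 1946, Bickel and Lehmann, 1969]. The geometric contrast between the flat Wasserstein space of the line and its curved multivariate counterparts is studied by Kloeckner [2010].

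### 2.5 ADDITIONAL NOTATIONS

The identity map is $\mathrm{id}$, the supremum norm is $\|\cdot\|_\infty$, and $\beta(z)=z\delta_0+(1-z)\delta_1$. We use the convention $0/0=0$.

## 3 DISTRIBUTION-ON-DISTRIBUTION REGRESSION ON AN INTERVAL

### 3.1 MODEL SPECIFICATION

The covariates $\mu_1,\dots,\mu_n$ are i.i.d. from a law $P_M$, called the *design*. The responses are
$$\nu_i=T_{\epsilon_i}\#(T_0\#\mu_i),\qquad i=1,\dots,n. \tag{1}$$

**Assumption 1.** *The map $T_0$ belongs to $\mathcal T$. The $T_{\epsilon_i}$ are i.i.d. random elements of $\mathcal T$, independent of the covariates, with $\mathbb E\,T_{\epsilon_i}(y)=y$ for all $y$.*

Let $\mathcal N$ be the class of all such noise laws. As in Ghodrati and Panaretos [2022b], the maps need only be nondecreasing and the covariates may have atoms. In particular $\mathcal N$ contains the *threshold noise* $H_U$, where $U$ is uniform on $(0,1)$.

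We write $Q(A)=\int\mu(A)\,dP_M(\mu)$, and $\|\cdot\|$ for the norm of $L^2(Q)$.

### 3.2 EXACT LIKELIHOOD

#### 3.2.1 Perfect Observations

Draw $V_1,\dots,V_n$ uniformly on $(0,1)$, independently of each other and of the data, and set
$$Z_i=\nu_i[0,V_i),\qquad C_i=\{t\in[0,1]:\mu_i[0,t)=Z_i\}. \tag{2}$$

**Theorem 1.** *Suppose Assumption 1 holds. For every design and every $n$:*

*(a) $C_i=C_{\mu_i}(\tau_i)$, where $\tau_1,\dots,\tau_n$ are i.i.d. with distribution function $T_0$ and independent of the covariates. Hence $(C_i)_{i\le n}$ is noise-free over $\mathcal N$.*

*(b) Every statistic of the $n$ pairs that is noise-free over $\mathcal N$ has the same law as a randomized function of $(\mu_i,C_i)_{i\le n}$. This function does not depend on $T_0$.*

*(c) For every $\mathcal T'\subset\mathcal T$ and every nonnegative loss $L$, with infima over randomized decision rules,*
$$\inf_{D}\ \sup_{T_0\in\mathcal T',\,N\in\mathcal N}\mathbb E\,L\big(T_0,D((\mu_i,\nu_i)_{i\le n})\big)=\inf_{D}\ \sup_{T_0\in\mathcal T'}\mathbb E\,L\big(T_0,D((\mu_i,C_i)_{i\le n})\big).$$

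The proof rests on an absorption property: any noise followed by an independent threshold noise is again threshold noise. The resulting likelihood is
$$\prod_{i:\ C_i\text{ a gap}}T(C_i)\ \prod_{i:\ C_i=\{\tau_i\}}T(d\tau_i). \tag{3}$$
For the Bernstein maps of Ng [2024], each factor is linear in the coefficients. With full-support covariates, (3) is the likelihood of Bernstein density estimation [Petrone, 1999].

#### 3.2.2 Imperfect Observations

Suppose we see only conditionally independent samples $X_{i1},\dots,X_{im}$ from $\mu_i$ and $Y_{i1},\dots,Y_{im}$ from $\nu_i$. Let $K_i$ be the number of $j$ with $Y_{ij}<V_i$.

**Proposition 1.** *Under Assumption 1, given $\mu_i$, the count $K_i$ is independent of $(X_{ij})_j$ and has law $\int\mathrm{Bin}(m,\mu_i[0,t))\,T_0(dt)$. Parts (b) and (c) of Theorem 1 hold for the sampled data, with $((X_{ij})_j,K_i)$ in place of $(\mu_i,C_i)$.*

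No relation between $m$ and $n$ is needed. The remaining results concern perfect observations.

### 3.3 MINIMAX RISK

Fix the design and let
$$R_n=\inf_{\hat T}\ \sup_{T_0\in\mathcal T,\,N\in\mathcal N}\mathbb E\|\hat T-T_0\|^2,$$
where $\hat T$ may depend on $P_M$. Let $q(t)$ be the probability that $\{t\}$ is a cell of $\mu\sim P_M$. For a measurable set $B$ of intervals, let $\Lambda(B)$ be the expected number of gaps of $\mu$ that belong to $B$.

For $T\in\mathcal T$ and bounded Borel $h$ with $\int h\,dT=0$, define
$$g_h(x)=\int_{[0,x]}h\,dT,\qquad \mathcal E_T(h)=\int q\,h^2\,dT+\int\frac{(\int_Ch\,dT)^2}{T(C)}\,\Lambda(dC).$$
The form $\mathcal E_T$ is the Fisher information of (3). It is also the energy of the potential $g_h$ in an electrical network. The interval is a wire of resistance $dT/q$, grounded at both ends, and each gap joins its endpoints with conductance $\Lambda(dC)/T(C)$. The effective resistance from $x$ to the ground, and its largest average, are
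$$r_T(x)=\sup_h\{2g_h(x)-\mathcal E_T(h)\},\qquad \sigma_*^2=\sup_{T\in\mathcal T}\int r_T\,dQ\in[0,\infty]. \tag{4}$$
Equivalently, $r_T(x)=\sup_h g_h(x)^2/\mathcal E_T(h)$.

**Theorem 2.** *Suppose Assumption 1 holds. For every design,*
$$nR_n\le\sigma_*^2\ \text{ for all } n,\qquad \lim_{n\to\infty}nR_n=\sigma_*^2 .$$
*If $\sigma_*^2<\infty$, there is an $L^2(Q)$-valued function $\psi$, depending only on the design, such that $n^{-1}\sum_i\psi(C_i)$ is unbiased and has risk at most $\sigma_*^2/n$ for every $T_0$ and every noise law.*

Thus the rate $n^{-1/2}$ is attainable over all monotone maps if and only if $\sigma_*^2<\infty$. The theorem also shows that the Wasserstein loss can be a poor substitute for the likelihood. Let $\hat T_{LS}$ minimize $\sum_i d^2_{\mathcal W}(T\#\mu_i,\nu_i)$ over $\mathcal T$.

**Corollary 1.** *(a) For every design, $\sigma_*^2\le\int(4q)^{-1}dQ$.*

*(b) Let $\mu$ be uniform on $[U,U+\eta]$ modulo 1, with $U$ uniform and $0<\eta<1$. Then $\sigma_*^2\le2\eta^{-1/2}$. In contrast, at $T_0=\mathrm{id}$ and for every noise law,*
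$$\liminf_{n\to\infty} n\,\mathbb E\|\hat T_{LS}-T_0\|^2\ \ge\ \eta^{-1}\,\mathbb E\|T_\epsilon-\mathrm{id}\|^2 .$$

The case $\eta=1/3$ is the example in Remark 3.4 of Ghodrati and Panaretos [2022a]. For any nonzero noise, the ratio of the asymptotic least squares risk to the minimax risk tends to infinity as $\eta\to0$.

### 3.4 CONCENTRATION OF POSTERIOR DISTRIBUTION

For a prior $\Pi$ on $\mathcal T$, let $\Pi_n$ be the posterior given $(\mu_i,C_i)_{i\le n}$ in the censoring model of Theorem 1(a).

**Corollary 2.** *Suppose Assumption 1 holds.*

*(a) Let $T_0\sim\Pi$, and let the noise law be arbitrary, possibly depending on $T_0$. For every design, $\Pi_n$ is the true conditional law of $T_0$ given $(\mu_i,C_i)_{i\le n}$, and $\mathbb E\int\|T-T_0\|^2\,\Pi_n(dT)\le2R_n$.*

*(b) Suppose the covariates are almost surely atomless with full support. Then the $\tau_i$ are observed, and*
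$$R_n=\frac1{4(1+\sqrt n)^2}.$$
*The Dirichlet process prior $\mathrm{DP}(\alpha)$ has posterior $\mathrm{DP}(\alpha+\sum_i\delta_{\tau_i})$. For every $T_0\in\mathcal T$ and every noise law,*
$$\mathbb E\int\|T-T_0\|_\infty\,\Pi_n(dT)\le\frac5{\sqrt n}+\frac{\alpha([0,1])}n .$$
*If $T_0$ is continuous, the level $1-a$ Kolmogorov band around the empirical distribution function of the $\tau_i$ covers $T_0$ with probability exactly $1-a$, and its posterior probability tends to $1-a$.*

Given Theorem 1, part (b) follows from classical results on estimating a distribution function [Ferguson, 1973, Phadia, 1973, Lo, 1983]. Its hypothesis covers the Beta covariates in the simulations of Ng [2024]. For such designs, the exact posterior needs no parametric assumption, incurs no logarithmic factor, and can be sampled without MCMC.

## 4 UNIQUENESS AND HIGHER DIMENSIONS

Theorem 1(b) uses the fact that threshold noise belongs to the model. We now allow only small smooth noise, which makes it easier for a statistic to be noise-free, and we let $\Omega=[0,1]^d$.

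Fix any integer $r\ge2$ and any $\gamma\in(0,1/d)$. Let $\mathcal U$ be the set of $u\in C_c^\infty((0,1)^d)$ whose partial derivatives of order at most $r$ all have supremum norm less than $\gamma$. For $u\in\mathcal U$, the map $\mathrm{id}+\nabla u$ is a diffeomorphism of $\Omega$ and the gradient of a strongly convex function. Let $\mathcal N_\gamma$ be the class of finitely supported laws on these maps with mean $\mathrm{id}$.

Let $\mathcal S$ be the set of maps $\nabla\varphi$, where $\varphi\in C^\infty(\mathbb R^d)$ has positive definite Hessian and $\nabla\varphi(\Omega)\subset(0,1)^d$. We consider model (1) with $T_0\in\mathcal S$ and i.i.d. noise whose law is in $\mathcal N_\gamma$.

A statistic with kernel $\kappa$ is *continuous* if $\int g\,d\kappa$ is continuous in $(\mu_i,\nu_i)_{i\le n}$ for every bounded continuous $g$. The statistic $Z_i$ in (2) is continuous, by bounded convergence.

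**Theorem 3.** *Let $\kappa$ be a continuous statistic of $n$ pairs. Suppose it is noise-free over $\mathcal N_\gamma$ for every $T_0\in\mathcal S$ and all absolutely continuous $\mu_1,\dots,\mu_n$.*

*(a) If $d=1$ and $n=1$, then $\kappa$ is a randomized function of $(\mu,Z)$:*
$$\kappa(\mu,\nu;\cdot)=\int_0^1\kappa\big(\mu,\beta(\nu[0,v));\cdot\big)\,dv .$$

*(b) If $d\ge2$, then for every $n$ and all absolutely continuous covariates, the law of the statistic depends on $T_0$ only through $\int T_0\,d\mu_1,\dots,\int T_0\,d\mu_n$.*

Part (b) is sharp. Choose a coordinate $J$ uniformly, and report it together with a Bernoulli variable of mean $\int y_J\,d\nu_i(y)$. This statistic is continuous and noise-free, and its law determines $\int T_0\,d\mu_i$.

One might hope to do better with a discontinuous statistic tailored to one design. The next result addresses the case of a common absolutely continuous covariate $\mu$. As $T_0$ ranges over all optimal maps, $\rho=T_0\#\mu$ then ranges over $\mathcal W_2(\Omega)$, and $\rho$ is the barycenter of the responses.

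**Theorem 4.** *Let $d\ge2$, and let $F:\mathcal W_2(\Omega)\to\mathbb R$ be continuous. There is a real function $\phi$ of $n$ measures such that*
$$\mathbb E\,\phi(T_{\epsilon_1}\#\rho,\dots,T_{\epsilon_n}\#\rho)=F(\rho)$$
*for every $\rho\in\mathcal W_2(\Omega)$ and every noise law in $\mathcal N_\gamma$ if and only if $F$ is a polynomial of degree at most $n$ in the mean vector of $\rho$.*

No regularity is required of $\phi$. In particular, a noise-free law that is weakly continuous in $\rho$ depends only on the mean of $\rho$. Some condition on $F$ is necessary, because diffeomorphisms preserve the number of atoms.

Both proofs show that the expectation of a noise-free statistic is a polynomial in the positions of atoms. On a line, atoms keep their order, so each can have its own coefficient. In the plane, compositions of optimal maps can permute atoms, and this forces the coefficients to coincide.

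## 5 DISCUSSION

On an interval, distribution-on-distribution regression has an exact likelihood that is free of the noise and preserves every minimax risk. In higher dimensions, under the continuity conditions of Section 4, exact removal of the noise retains only means. This supports the use of generalized Bayes, or of explicit noise models, for multivariate responses. It does not exclude likelihoods that are only approximately noise-free.

Exactness has a price. The posterior is randomized, and it does not narrow when the noise happens to be small. By Theorem 1(b), no noise-free statistic is more informative when the noise is unrestricted. By Theorem 3(a), the same is true of continuous pair-by-pair reductions under small smooth noise. We have not determined whether statistics that use several pairs jointly can exploit a known bound on the noise.

The estimator in Theorem 2 uses the design law, and its construction is not explicit. It remains open whether a single posterior attains $\sigma_*^2$ under every design without knowledge of $P_M$.

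# Supplementary Material

# A PROOFS

## A.1 PROOFS OF THEOREM 1 AND PROPOSITION 1

**Lemma 1.** *Let $S$ be a random element of $\mathcal T$, and let $V$ be an independent uniform variable. Then $H_V\circ S=H_\tau$ for a random $\tau$ with $\mathbb P(\tau\le x)=\mathbb E\,S(x)$.*

*Proof.* Put $\tau=\min\{x:S(x)\ge V\}$. The minimum exists because $S$ is right-continuous and $S(1)=1$. By monotonicity, $S(x)\ge V$ if and only if $x\ge\tau$. This event has probability $\mathbb E\,S(x)$. □

*Proof of Theorem 1.* By Lemma 1, $H_{V_i}\circ T_{\epsilon_i}=H_{U_i}$, where the $U_i$ are i.i.d. uniform and independent of the covariates. By Lemma 1 again, $H_{U_i}\circ T_0=H_{\tau_i}$ with $\tau_i\sim T_0$. Therefore
$$\beta(Z_i)=H_{V_i}\#\nu_i=H_{U_i}\#(T_0\#\mu_i)=\beta(\mu_i[0,\tau_i)). \tag{5}$$
This proves (a), and shows that $(\mu_i,Z_i)$ and $(\mu_i,C_i)$ determine each other.

By (5), whatever the noise law, the pairs $(\mu_i,\beta(Z_i))$ have the law of the data under threshold noise. Applying a noise-free statistic to these pairs therefore reproduces its law, which proves (b).

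Applying any decision rule to these pairs gives a rule based on $(\mu_i,C_i)_{i\le n}$. Its risk equals the risk of the original rule under threshold noise, so the right side of (c) is at most the left. Conversely, a rule based on $(\mu_i,C_i)_{i\le n}$ is a randomized rule for the original data, and by (a) its risk does not depend on the noise law. □

*Proof of Proposition 1.* Given $(\mu_i,\nu_i,V_i)$, the binary variables $H_{V_i}(Y_{ij})$ are i.i.d. from $\beta(Z_i)$ and independent of $(X_{ij})_j$. By (5), $K_i$ has the stated law, and the thresholded samples have the law of the sampled data under threshold noise. They can be regenerated from $K_i$ by placing $K_i$ zeros uniformly at random. The arguments for (b) and (c) now apply unchanged. □

## A.2 PROOF OF THEOREM 2

Intervals are coded by their endpoints and by whether those endpoints are included. Let $G_t$ be the set of nondegenerate intervals containing $t$. The law of $C_\mu(t)$ under the design is
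$$P_t=q(t)\,\delta_{\{t\}}+\Lambda|_{G_t}. \tag{6}$$
The sets $G_t$ with $t$ rational cover all gaps, so $\Lambda$ is σ-finite. Write $P_T=\int P_t\,T(dt)$ and $\mathbb H=L^2(Q)$.

Fix $T$, and let $h$ be bounded with $\int h\,dT=0$. Define the score by $s_h(\{t\})=h(t)$, and by $s_h(C)=\int_Ch\,dT/T(C)$ on gaps. If $\tau\sim T$ is independent of $\mu$ and $C=C_\mu(\tau)$, then $s_h(C)=\mathbb E[h(\tau)\mid\mu,C]$. Consequently
$$\int s_h\,dP_T=0,\qquad \int s_h^2\,dP_T=\mathcal E_T(h)\le\int h^2\,dT .$$
If $h\ge-1$, the probability measure $(1+h)T$ has distribution function $T+g_h$. Under it, the law of $(\mu,C)$ has density $1+s_h(C)$ with respect to the law under $T$.

Call $h$ *null* if $\mathcal E_T(h)=0$. Call $T$ *regular* if $\|g_h\|=0$ for every null $h$.

**Lemma 2.** *If $T$ is not regular, then $\int r_T\,dQ=\infty$. If $T$ is regular, there is a finite or infinite sequence $(h_j)$ with orthonormal scores such that $\int r_T\,dQ=\sum_j\|g_{h_j}\|^2$. If $T$ is also finitely supported, every $h$ is a linear combination of the $h_j$ plus a null function.*

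*Proof.* The first claim follows by rescaling $h$ in (4). Both terms in (4) are continuous in $h\in L^2(T)$, so the supremum may be taken over a countable dense set that does not depend on $x$. In particular $r_T$ is measurable.

Apply the Gram–Schmidt process for $\mathcal E_T$ to this set, discarding null remainders, to obtain $(h_j)$. Each member $h$ of the set is a finite sum $\sum c_jh_j$ plus a null function. By regularity, for $Q$-almost every $x$,
$$2g_h(x)-\mathcal E_T(h)=\sum_j\big(2c_jg_{h_j}(x)-c_j^2\big)\le\sum_jg_{h_j}(x)^2 .$$
The reverse bound on $r_T(x)$ follows from (4) by taking $h=\sum_{j\le J}g_{h_j}(x)h_j$ and increasing $J$. The last claim holds because a dense subset of a finite-dimensional space spans it. □

*Proof of Theorem 2.* By Theorem 1(c), we may work with the data $(\mu_i,C_i)_{i\le n}$.

*Lower bound.* If some $T$ is not regular, then for a suitable null $h$ the maps $T$ and $T+g_h$ differ in $\mathbb H$ but give the same law. Hence $\inf_nR_n>0$ and $nR_n\to\infty$.

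Otherwise fix $T$ and $J$, and consider $T_\theta=T+\sum_{j\le J}\theta_jg_{h_j}$ for $\theta$ near $0$. The densities are $1+\sum_j\theta_js_{h_j}$, with bounded orthonormal scores. This submodel is differentiable in quadratic mean, with identity information at $0$.

We may project estimators onto the finite-dimensional affine span of the $T_\theta$. The local asymptotic minimax theorem [van der Vaart, 1998, Theorem 8.11] bounds the limiting maximal risk below by the risk in the Gaussian limit. With independent standard normal $\xi_j$, it gives
$$\liminf_n nR_n\ge\mathbb E\Big\|\sum_{j\le J}\xi_jg_{h_j}\Big\|^2=\sum_{j\le J}\|g_{h_j}\|^2 .$$
Taking suprema over $J$ and $T$ gives $\liminf_n nR_n\ge\sigma_*^2$, by Lemma 2.

*Upper bound.* Assume $\sigma_*^2<\infty$, so that every $T$ is regular. For an $\mathbb H$-valued function $\psi$ of the cell, put
$$v(\psi,T)=\int\|\psi\|^2dP_T-\|T\|^2 .$$
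It suffices to find a measurable $\psi$ such that
$$\int\psi\,dP_t=H_t\ \text{ for every } t,\qquad v(\psi,T)\le\sigma_*^2\ \text{ for every } T. \tag{7}$$
Indeed, $n^{-1}\sum_i\psi(C_i)$ is then unbiased, with risk $v(\psi,T_0)/n$.

*Step 1: one finitely supported $T$.* Let $A\subset[0,1]$ be finite. Let $\Psi_A$ be the affine set of $\psi\in L^2(\sum_{t\in A}P_t;\mathbb H)$ with $\int\psi\,dP_t=H_t$ for all $t\in A$. For $T$ with support exactly $A$, take $(h_j)$ from Lemma 2 and set
$$\psi=T+\sum_js_{h_j}\,g_{h_j}.$$
For $h=\sum c_jh_j+h_0$ with $h_0$ null,
$$\int\psi\,(1+s_h)\,dP_T=T+\sum_jc_jg_{h_j}=T+g_h\quad\text{in }\mathbb H.$$
Each $\delta_t$ with $t\in A$ has the form $(1+h)T$, so $\psi\in\Psi_A$. Moreover $v(\psi,T)=\sum_j\|g_{h_j}\|^2\le\sigma_*^2$.

*Step 2: all $T$ supported in $A$.* Let $\Delta_A$ be the simplex of probability measures on $A$. On $\Psi_A\times\Delta_A$, the function $v$ is nonnegative, continuous, convex in $\psi$ and concave in $T$.

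The function $T\mapsto\inf_\psi v(\psi,T)$ is concave and nonnegative. By Step 1 it is at most $\sigma_*^2$ on the relative interior of $\Delta_A$. Concavity along segments from the interior extends this bound to the boundary.

For a continuous convex–concave function on two convex sets, one of them compact, the infimum and supremum may be exchanged [Sion, 1958]. Hence there is $\psi_A\in\Psi_A$ with
$$v(\psi_A,T)\le\sigma_*^2+1/|A|\qquad\text{for all }T\in\Delta_A .$$
In particular, $\int\|\psi_A\|^2dP_t\le\sigma_*^2+2$ for $t\in A$.

*Step 3: passage to the limit.* Order the finite sets $A$ by inclusion. For each $t$, regard $\psi_A$ as an element of $L^2(P_t;\mathbb H)$, replacing it by zero when $t\notin A$. These elements lie in a weakly compact ball. By Tychonoff's theorem, a single subnet converges weakly to some $\psi^t$ for every $t$.

By (6), $P_s$ and $P_t$ both equal $\Lambda$ on $G_s\cap G_t$. Hence $\psi^s=\psi^t$ there, $\Lambda$-almost everywhere. Enumerate the rationals, and on a gap $C$ put $\psi(C)=\psi^s(C)$, where $s$ is the first rational in $C$. This function is measurable, and for every $t$ it equals $\psi^t$ almost everywhere on $G_t$.

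When $q(t)=0$, put $\psi(\{t\})=0$. Otherwise put
$$\psi(\{t\})=\psi^t(\{t\})=\frac1{q(t)}\Big(H_t-\int_{G_t}\psi\,d\Lambda\Big).$$
The second equality holds because $\int\psi^t\,dP_t=H_t$. The last expression is measurable in $t$ by Fubini's theorem.

The first condition in (7) now holds. Weak lower semicontinuity of the norms gives the second for every finitely supported $T$. For general $T$, apply it to the empirical measures of an i.i.d. sample from $T$. Since $t\mapsto\int\|\psi\|^2dP_t$ is bounded and measurable, the law of large numbers and the Glivenko–Cantelli theorem give $v(\psi,T)\le\sigma_*^2$. □

## A.3 PROOFS OF COROLLARIES 1 AND 2

*Proof of Corollary 1.* If $\{x\}$ is a cell of $\mu$, then $C_\mu(\tau)$ determines $1\{\tau\le x\}$. For such $\mu$, Jensen's inequality gives
$$\mathbb E[s_h(C)^2\mid\mu]\ge\frac{g_h(x)^2}{T(x)(1-T(x))}\ge4g_h(x)^2. \tag{8}$$
Thus $\mathcal E_T(h)\ge4q(x)g_h(x)^2$, which proves (a).

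In (b), $Q$ is Lebesgue measure and $q\equiv\eta$, so $\mathcal E_T(h)\ge\eta\int h^2dT$. Also $\{x\}$ is a cell for $\mu$-almost every $x$. Integrating (8) over $x\sim\mu$, and then over $\mu$, gives $\mathcal E_T(h)\ge4\int g_h^2\,dx$.

Extend $g_h$ by zero beyond 1. For $y\in[x,x+\ell]$, the Cauchy–Schwarz inequality gives
$$g_h(x)^2\le2g_h(y)^2+2\,T((x,x+\ell])\int h^2dT .$$
Averaging over $y$ gives $r_T(x)\le1/(2\ell)+2T((x,x+\ell])/\eta$. Hence $\int r_T\,dx\le1/(2\ell)+2\ell/\eta$, which equals $2\eta^{-1/2}$ at $\ell=\sqrt\eta/2$.

Now let $T_0=\mathrm{id}$, let $f_i$ be the density of $\mu_i$, and put
$$w_n=\frac1n\sum_if_i,\qquad \xi_n=\frac1{\sqrt n}\sum_if_i\,(T_{\epsilon_i}-\mathrm{id}).$$
Then $\|w_n-1\|_\infty\to0$ almost surely. By the central limit theorem in $L^2[0,1]$, $\xi_n$ converges in law to a Gaussian element $\xi$ with $\mathbb E\|\xi\|^2=\eta^{-1}\mathbb E\|T_\epsilon-\mathrm{id}\|^2$.

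Expanding the squares shows that, once $w_n>0$, the function $\sqrt n(\hat T_{LS}-\mathrm{id})$ is the projection of $\xi_n/w_n$ onto $\sqrt n(\mathcal T-\mathrm{id})$ in $L^2(w_n\,dx)$. These sets increase with $n$, and each function in $C_c^\infty(0,1)$ eventually belongs to them. The distance to them therefore tends to zero uniformly on compact subsets of $L^2[0,1]$. By tightness, $\sqrt n(\hat T_{LS}-\mathrm{id})$ converges in law to $\xi$. Fatou's lemma completes the proof. □

*Proof of Corollary 2.* (a) By Theorem 1(a), the joint law of $T_0$ and $(\mu_i,C_i)_{i\le n}$ is that of the Bayesian censoring model. A posterior draw and $T_0$ are conditionally i.i.d. Their expected squared distance is thus twice the Bayes risk in that model, which is at most $2R_n$ by Theorem 1(c).

(b) All cells are singletons. Let $F_n$ be the empirical distribution function of the $\tau_i$. For $K\sim\mathrm{Bin}(n,\theta)$, the estimator $(K+\sqrt n/2)/(n+\sqrt n)$ is minimax, with constant risk $1/\{4(1+\sqrt n)^2\}$ [Hodges and Lehmann, 1950]. Applying it to $K=nF_n(x)$ for each $x$ gives the upper bound on $R_n$.

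For the lower bound, take $T_0\equiv\theta$ on $[0,1)$. The $\tau_i$ are then binary. Since $Q(\{1\})=0$, we have $\|\hat T-T_0\|^2\ge(\int\hat T\,dQ-\theta)^2$, and the binomial bound applies.

Dirichlet conjugacy is due to Ferguson [1973]. By the gamma representation, a posterior draw can be written as $T=(1-D)B+DG$. Here $D\sim\mathrm{Beta}(\alpha([0,1]),n)$, $G\sim\mathrm{DP}(\alpha)$, and $B$ puts uniform Dirichlet weights on the $\tau_i$. Let $\Gamma_k$ be the partial sums of the standard exponential variables generating these weights, taken in the order of the $\tau_i$. Then
$$\|T-B\|_\infty\le D,\qquad \|B-F_n\|_\infty\le M_n:=\max_{k\le n}|\Gamma_k/\Gamma_n-k/n|,$$
with equality in the second bound when there are no ties.

The variable $M_n$ is independent of $\Gamma_n$, so Doob's inequality gives
$$n\,\mathbb EM_n=\mathbb E\max_{k\le n}|\Gamma_k-k\Gamma_n/n|\le3\sqrt n.$$
The inequality $\mathbb P(\|F_n-T_0\|_\infty>t)\le2e^{-2nt^2}$ [Massart, 1990] gives $\mathbb E\|F_n-T_0\|_\infty\le2/\sqrt n$. Together with $\mathbb ED\le\alpha([0,1])/n$, these prove the contraction bound.

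If $T_0$ is continuous, $\|F_n-T_0\|_\infty$ has exactly the Kolmogorov–Smirnov null law, and there are no ties. By Donsker's theorem, $\sqrt nM_n$ and $\sqrt n\|F_n-T_0\|_\infty$ have the same continuous limit law. Since $\sqrt nD\to0$ in probability, the last claim follows. □

## A.4 PROOF OF THEOREM 3

Let $\mathcal X_k$ be the set of $k$-tuples of distinct points in $(0,1)^d$. For $x\in\Omega^k$, let $\rho_x=k^{-1}\sum_l\delta_{x_l}$, and let $\bar x$ be the mean of $\rho_x$. Maps act on tuples point by point. For $x\in\mathcal X_k$, write $x\leadsto y$ if $y=(\mathrm{id}+\nabla u)(x)$ for some $u\in\mathcal U$.

**Lemma 3.** *(i) The set of pairs $(x,y)$ with $x\leadsto y$ is open, and it contains $(x,x)$ for every $x\in\mathcal X_k$.*

*(ii) Let $y^0=x$, and suppose $x\leadsto y^j$ for $j=1,\dots,m$. For a probability vector $s=(s_0,\dots,s_m)$, put $x(s)=\sum_js_jy^j$. If $s_0$ is close enough to 1, some noise law in $\mathcal N_\gamma$ sends $x(s)$ to $y^j$ with probability $s_j$, for $j=0,\dots,m$.*

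*Proof.* (i) The choice $u=0$ gives $x\leadsto x$. Suppose $x\leadsto y$ through $u$. Choose $\chi_l\in C_c^\infty((0,1)^d)$ with disjoint supports and $\chi_l=1$ near $x_l$. For $(x',y')$ near $(x,y)$, the vectors $e_l=y'_l-x'_l-\nabla u(x'_l)$ are small. The function $u+\sum_l\chi_l\langle e_l,\cdot\rangle$ then lies in $\mathcal U$ and gives $x'\leadsto y'$.

(ii) By (i), $x(s)\leadsto y^j$ through some $u_j\in\mathcal U$, for each $j\ge1$. Put $u_0=-s_0^{-1}\sum_{j\ge1}s_ju_j$, which lies in $\mathcal U$ when $s_0\ge1/2$. Then $\sum_js_ju_j=0$, so the noise is centred. Since $\sum_js_j(y^j-x(s))=0$, the map $\mathrm{id}+\nabla u_0$ sends $x(s)$ to $y^0$. □

*Proof of Theorem 3.* Fix a bounded continuous $g$, and let $\phi=\int g\,d\kappa$. For $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$, put $F(\boldsymbol\mu;T)=\phi((\mu_i,T\#\mu_i)_{i\le n})$. The class $\mathcal N_\gamma$ contains the zero noise, so the hypothesis gives
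$$\mathbb E\,\phi\big((\mu_i,T_{\epsilon_i}\#(T\#\mu_i))_{i\le n}\big)=F(\boldsymbol\mu;T) \tag{9}$$
for all $T\in\mathcal S$ and all noise laws in $\mathcal N_\gamma$. Both sides are continuous in $\boldsymbol\mu$, and absolutely continuous measures are dense. Hence (9) holds for all covariates.

*Step 1: atomic covariates.* Take $a\in\mathcal X_{nk}$, divided into $n$ blocks $a_{(1)},\dots,a_{(n)}$ of $k$ points, and let $\mu_i=\rho_{a_{(i)}}$. For $y\in\Omega^{nk}$, divided in the same way, define
$$\Phi(y)=\phi\big((\mu_i,\rho_{y_{(i)}})_{i\le n}\big),\qquad \mathcal K=\{T(a):T\in\mathcal S\}.$$
The set $\mathcal K$ is a convex subset of $\mathcal X_{nk}$. It is open, by the perturbation used in Lemma 3(i).

Let $x\in\mathcal K$, and let $z$ be small and supported in one block. Then $x\leadsto x+z$ through some $u$. Applying (9) to the noise $\mathrm{id}\pm\nabla u$, with equal probabilities, gives
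$$\Phi(x)=\tfrac12\Phi(x+z)+\tfrac12\Phi(x-z).$$
The admissible size of $z$ is locally uniform in $x$, and $\Phi$ is continuous. So $\Phi$ is locally affine in each block, and hence locally a polynomial. Since $\mathcal K$ is connected, $\Phi$ agrees on $\mathcal K$ with a single polynomial $f$ that is affine in each block.

*Step 2: proof of (a).* Here $d=n=1$. Take $a$ increasing, so that $\mathcal K=\{0<x_1<\dots<x_k<1\}$. By continuity, $\Phi$ is affine on the closure $\overline{\mathcal K}$. For $x\in\mathcal K$ we have $x=\int_0^1H_v(x)\,dv$, with $H_v(x)\in\overline{\mathcal K}$. Therefore
$$\phi(\mu,\nu)=\int_0^1\phi\big(\mu,\beta(\nu[0,v))\big)\,dv$$
for $(\mu,\nu)=(\rho_a,\rho_x)$. Such pairs are dense as $k$ varies, and both sides are continuous. This proves (a). From now on $d\ge2$.

*Step 3: the polynomial extends beyond $\mathcal K$.* Let $x\in\mathcal K$ and $x\leadsto y$. For $I\subset\{1,\dots,n\}$, let $w^I$ take its blocks from $y$ on $I$ and from $x$ elsewhere. For small $s\ge0$, Lemma 3(ii) and (9) give
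$$f((1-s)x+sy)=\sum_Is^{|I|}(1-s)^{n-|I|}\,\Phi(w^I).$$
Both sides are polynomials in $s$, so they also agree at $s=1$. Thus $\Phi(y)=f(y)$.

By Lemma 3(i), each $x^*\in\mathcal X_{nk}$ has a neighbourhood in which $x\leadsto y$ for all $x$ and $y$. Hence $\Phi=f$ on a neighbourhood of every $x^*\in\overline{\mathcal K}\cap\mathcal X_{nk}$.

*Step 4: exchanging two atoms.* Suppose $a$ is in general position, meaning that no two distinct pairs of its points have parallel differences. Let $b,b'$ be two points in the same block.

Since $d\ge2$, there is a vector $e\neq0$ orthogonal to $b-b'$ such that $\ell_0(w)=\langle e,w-b\rangle$ takes distinct nonzero values at the other points of $a$. Let $\ell_1$ be affine, with $\ell_1(b)=1$ and $\ell_1(b')=-1$. With $c$ the centre of the cube, define
$$\varphi_t^\pm(w)=\langle c,w\rangle+\lambda\Big\{\sqrt{t^2+(\ell_0(w)\pm t\ell_1(w))^2}+\tfrac12\ell_0(w)^2+\tfrac t2|w|^2\Big\},\qquad 0<t\le1 .$$
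These functions are smooth and strongly convex. For a small fixed $\lambda>0$, their gradients map $\Omega$ into one compact subset of $(0,1)^d$, and so belong to $\mathcal S$.

As $t\to0$, the tuples $\nabla\varphi_t^\pm(a)$ converge to tuples $x^\pm\in\overline{\mathcal K}$ with entries
$$c\pm\frac{\lambda e}{\sqrt2}\ \text{ at } b,\qquad c\mp\frac{\lambda e}{\sqrt2}\ \text{ at } b',\qquad c+\lambda\big(\operatorname{sign}\ell_0(w)+\ell_0(w)\big)e\ \text{ at any other point } w .$$
The entries of each tuple are distinct. Moreover $x^-=\sigma x^+$, where $\sigma$ exchanges the two positions.

By its definition, $\Phi$ is invariant under $\sigma$. Step 3 therefore gives $f(y)=f(\sigma y)$ for $y$ near $x^+$, and hence for all $y$. So $f$ is invariant under all permutations within each block. Averaging over these permutations, and using affinity in each block, shows that $f$ depends only on the block means.

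Write $M_{\boldsymbol\mu}(T)=(\int T\,d\mu_i)_{i\le n}\in\mathbb R^{dn}$. For these atomic covariates, we have found a polynomial $p_{\boldsymbol\mu}$ of degree at most $n$ with
$$F(\boldsymbol\mu;T)=p_{\boldsymbol\mu}(M_{\boldsymbol\mu}(T))\qquad\text{for all }T\in\mathcal S. \tag{10}$$

*Step 5: general covariates.* Call $\boldsymbol\mu$ *rich* if there are $dn+1$ maps in $\mathcal S$ whose images under $M_{\boldsymbol\mu}$ are affinely independent. Approximate a rich $\boldsymbol\mu$ by atomic covariates $\boldsymbol\mu^{(j)}$ as in Step 4. Since $\mathcal S$ is convex, the sets $M_{\boldsymbol\mu^{(j)}}(\mathcal S)$ eventually contain a fixed ball, on which $|p_{\boldsymbol\mu^{(j)}}|\le\|g\|_\infty$. A subsequence of these polynomials therefore converges, and (10) holds for $\boldsymbol\mu$.

Finally, let $\boldsymbol\mu$ be absolutely continuous, and suppose $M_{\boldsymbol\mu}(T)=M_{\boldsymbol\mu}(T')$. The mean of a bounded random vector lies in the convex hull of any set on which the vector is concentrated. Since finite sets are $\mu_i$-null, we can successively choose finitely supported probability measures $\zeta_1,\dots,\zeta_n$ with disjoint supports and $\int(T-T')\,d\zeta_i=0$.

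The tuple $\boldsymbol\zeta$ is rich, because the values of maps in $\mathcal S$ at finitely many points fill an open set. Put $\boldsymbol\mu_t=(1-t)\boldsymbol\mu+t\boldsymbol\zeta$. The determinant that witnesses the richness of $\boldsymbol\zeta$, evaluated at $\boldsymbol\mu_t$, is a nonzero polynomial in $t$. So $\boldsymbol\mu_t$ is rich for all small $t>0$.

We also have $M_{\boldsymbol\mu_t}(T)=M_{\boldsymbol\mu_t}(T')$, so (10) gives $F(\boldsymbol\mu_t;T)=F(\boldsymbol\mu_t;T')$. Letting $t\to0$ proves (b), since $g$ was arbitrary. □

## A.5 PROOF OF THEOREM 4

Every polynomial $f$ of degree at most $n$ has a unique *polar form* $\hat f$. This is the symmetric function of $n$ arguments that is affine in each and satisfies $\hat f(x,\dots,x)=f(x)$.

If $F$ is a polynomial of degree at most $n$ in the mean, let $\phi$ be its polar form evaluated at the means of the responses. These means are independent, and each has expectation equal to the mean of $\rho$. So $\phi$ is unbiased.

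Conversely, let $\phi$ be unbiased for $F$. The responses are i.i.d., so we may assume that $\phi$ is symmetric. Put $f(x)=F(\rho_x)$ for $x\in\Omega^k$.

*Step 1: $f$ is a polynomial.* In the setting of Lemma 3(ii), unbiasedness gives
$$f(x(s))=\sum_{j_1,\dots,j_n=0}^m s_{j_1}\cdots s_{j_n}\,\phi(\rho_{y^{j_1}},\dots,\rho_{y^{j_n}}). \tag{11}$$
Take the $y^j$, $j\ge1$, to be $x\pm\eta e$, where $\eta$ is small and $e$ ranges over the coordinate vectors of $\mathbb R^{dk}$. Give them weights $c\pm z_e/(2\eta)$, where $c>0$ is small and fixed and $z$ is near $0$. Then $x(s)=x+z$, so (11) shows that $f$ is locally a polynomial of degree at most $n$.

The set $\mathcal X_k$ is connected because $d\ge2$. By continuity, $f$ is a single polynomial on all of $\Omega^k$.

*Step 2: $\phi$ is its polar form.* The left side of (11) equals $\sum s_{j_1}\cdots s_{j_n}\hat f(y^{j_1},\dots,y^{j_n})$. Two homogeneous polynomials of degree $n$ that agree on an open part of the hyperplane $\sum_js_j=1$ are identical. Taking $m=n$ and comparing the coefficients of $s_1\cdots s_n$ gives
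$$\phi(\rho_{y^1},\dots,\rho_{y^n})=\hat f(y^1,\dots,y^n)\quad\text{whenever some }x\text{ satisfies }x\leadsto y^j\text{ for all }j. \tag{12}$$

*Step 3: three small stretches make a rotation.* Move the origin to the centre of the cube. Let $\chi$ be smooth, compactly supported in the open cube, and equal to 1 on the open ball of radius $1/3$. If $B$ is symmetric and close enough to $I$, then $\frac12\chi(w)\langle w,(B-I)w\rangle$ belongs to $\mathcal U$. So $x\leadsto Bx$ for every tuple $x$ of distinct points in that ball, whatever its length.

For large $k$, let $t=\sqrt{\tan(2\pi/k)}$, and let $R$ be the rotation by $2\pi/k$ in the first two coordinates. Define
$$B_1=\begin{pmatrix}1+t&0\\0&1-t\end{pmatrix},\qquad B_2=\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad B_3=R(B_2B_1)^{-1},$$
each acting as the identity on the other coordinates.

For $M=B_2B_1$, we have $(M_{21}-M_{12})/(M_{11}+M_{22})=t^2=\tan(2\pi/k)$. This is exactly the condition that $MR^\top$ be symmetric. Hence $B_3$ is symmetric and $B_3B_2B_1=R$. All three matrices tend to $I$ as $k\to\infty$.

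Let $z$ list the vertices of a regular $k$-gon of radius $1/4$, centred at the origin in that coordinate plane. Then $Rz=\sigma z$, where $\sigma$ is the cyclic shift of the labels. Put $y=B_1z$ and $x=B_2y$. For all large $k$,
$$z\leadsto z,\qquad z\leadsto y,\qquad x\leadsto B_3x=\sigma z,\qquad x\leadsto B_2^{-1}x=y .$$

*Step 4: conclusion.* Let $z'$ be near $z$, and let $y^2,\dots,y^n$ be near $y$. By Lemma 3(i), we may apply (12) once from the base $z$ and once from the base $x$. Since $\rho_{z'}=\rho_{\sigma z'}$,
$$\hat f(z',y^2,\dots,y^n)=\phi(\rho_{z'},\rho_{y^2},\dots,\rho_{y^n})=\hat f(\sigma z',y^2,\dots,y^n).$$
The outer terms are polynomials that agree on an open set, so they agree everywhere.

Averaging over the powers of $\sigma$ replaces every point in the first argument of $\hat f$ by the mean of those points. By symmetry, the same holds for each argument. Therefore
$$F(\rho_w)=f(w)=f(\bar w,\dots,\bar w)=F(\delta_{\bar w})\qquad\text{for all }w\in\Omega^k,$$
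and the right side is a polynomial of degree at most $n$ in $\bar w$. This holds for all large $k$. The measures $\rho_w$ are dense in $\mathcal W_2(\Omega)$ as $k$ varies, and $F$ is continuous, so the proof is complete. □
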